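# Non-uniqueness of the exact optimal bandwidth of a Parzen–Rosenblatt type density estimator for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the set of bandwidths that minimise the exact mean integrated squared error of the Parzen–Rosenblatt type estimator of a non-uniform, square integrable circular density. Let the kernel be proportional to $(1-u^2)^q$ on $[-1,1]$, with $q=1,2,\dots$, and let $0<s<2$. We show that one density of Sobolev smoothness $s$ can have arbitrarily prescribed nonempty compact sets of optimal bandwidths for infinitely many sample sizes $n$, provided that the sets lie in the range $n^{-1/(2s+1)}\ll h\ll n^{-1/5}$. Neither end of this range can be improved. For the Gaussian kernel, optimal bandwidths can occur near both ends at once. For the parabolic kernel ($q=1$) we construct a positive continuous density whose optimal bandwidth is non-unique for every large $n$. This cannot happen if the density has positive Sobolev smoothness, if $q\ge2$, or if the kernel is Gaussian.

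**Keywords:** Parzen–Rosenblatt type density estimator; circular data; exact optimal bandwidth; non-uniqueness.

**AMS Subject Classification (2020):** 62H11, 62G07.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent angles in $[0,2\pi[$ with common density $f$. The Parzen–Rosenblatt type estimator of $f$ introduced by Tenreiro (2022) is
$$\hat f_n(\theta;h)=\frac{d_h(K)}{n}\sum_{i=1}^nK_h(\theta-X_i).\tag{1}$$
Here $h>0$ is the bandwidth, $K_h$ is the $2\pi$-periodic function equal to $K(\theta/h)/h$ on $[-\pi,\pi[$, and $d_h(K)$ gives the estimator total mass one. We write
$$M_n(h)=\mathrm{MISE}(f;h,n)=\mathrm E\int_0^{2\pi}\{\hat f_n(\theta;h)-f(\theta)\}^2d\theta ,$$
and we denote by $\mathcal H_n=\mathcal H_n(f)$ the set of global minimisers of $M_n$ on $]0,+\infty[$. Its elements are the exact optimal bandwidths.

Tenreiro (2023) studied these bandwidths, following the work of Chacón et al. (2007) on linear data. Suppose that $f$ is square integrable and non-uniform. For the kernels considered below, his Theorems 4, 6 and 7 show that $\mathcal H_n$ is nonempty for large $n$, and that any choice of $h_n\in\mathcal H_n$ satisfies $h_n\to0$ and $nh_n\to\infty$. When $f''$ is square integrable, his Theorem 8 shows that $h_n$ is equivalent to the asymptotic optimal bandwidth, which has order $n^{-1/5}$. He leaves uniqueness open and suggests that a counterexample may exist.

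The closest earlier observations that we know of concern linear data. Marron and Wand (1992) found normal mixtures whose MISE has several local minima. For the sinc kernel, Glad et al. (2007), using a formula of Davis (1977), noted that the minimiser need not be unique. In that case $h$ is stationary when the squared modulus of the characteristic function at $1/h$ equals $1/(n+1)$. These observations refer to a given sample size. Asymptotic studies of non-smooth densities, such as van Eeden (1985) and Cline (1990), impose regularity on the singularities or on the tail of the characteristic function.

We keep both the density and a standard nonnegative kernel fixed as $n$ grows, and we address two questions.

The first is which sets can occur as $\mathcal H_n(f)$ for infinitely many $n$. For the symmetric beta kernels and Sobolev smoothness $0<s<2$, we give a necessary and sufficient condition for sets with at least two points. For example, there is a density with a square integrable derivative for which, infinitely often, every bandwidth between $n^{-1/3}\log n$ and $n^{-1/5}/\log n$ is exactly optimal. The optimal bandwidths may equally form a Cantor set.

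The second question is how often uniqueness can fail. With the parabolic kernel it can fail at every large sample size. With the smoother beta kernels and the Gaussian kernel, the sample sizes at which it fails have a convergent sum of reciprocals.

Section 2 collects exact expressions for the MISE. The two questions are answered in Sections 3 and 4, and Section 5 gives some conclusions. All proofs are in Section 6.

## 2. Exact expressions for the MISE

Throughout, $K$ is one of the following probability densities:

- the *beta kernel* $K(u)=c_q(1-u^2)^qI(|u|\le1)$ of index $q\in\{1,2,\dots\}$, where $q=1,2,3$ give the parabolic (Epanechnikov), biweight and triweight kernels;
- the *Gaussian kernel* $K(u)=\pi^{-1/2}e^{-u^2}$.

We write $x\lesssim y$ for $x\le Cy$ with a positive constant $C$, and $x\asymp y$ if also $y\lesssim x$. We put $Dg(u)=ug'(u)$ and $\hat g(t)=\int g(u)e^{itu}du$, the integral being over one period when $g$ is periodic. Let $R=\int K^2$ and $\kappa=\hat K$. Then
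$$1-\kappa(t)\asymp\min(1,t^2),\qquad|\kappa^{(i)}(t)|\lesssim(1+|t|)^{-q-1}\quad(0\le i\le3),\tag{2}$$
where $q$ is arbitrary in the Gaussian case.

We call $p_k=|\hat f(k)|^2$, $k\ge1$, the *spectrum* of $f$. For $s\ge0$, let $\mathcal F_s$ be the Sobolev class of non-uniform densities with $\sum k^{2s}p_k<\infty$. For $f\in\mathcal F_0$, the circular density of $X_1-X_2$ is
$$\gamma(u)=\frac1{2\pi}+\frac1\pi\sum_{k\ge1}p_k\cos ku .$$

Let $\alpha_k(h)=d_h(K)\hat K_h(k)\in[-1,1]$. Parseval's identity gives $M_n=A+V/n$, where
$$A(h)=\frac1\pi\sum_{k\ge1}p_k\{1-\alpha_k(h)\}^2,\qquad V(h)=\frac1\pi\sum_{k\ge1}(1-p_k)\alpha_k(h)^2.\tag{3}$$
Define $B$ by $V(h)=R/h-B(h)$. For a beta kernel and $h\le1$ we have $\alpha_k(h)=\kappa(kh)$, so that
$$A(h)=\frac1\pi\sum_{k\ge1}p_k\{1-\kappa(kh)\}^2,\qquad B(h)=\frac1{2\pi}+\frac1\pi\sum_{k\ge1}p_k\kappa(kh)^2.\tag{4}$$
As in formula (14) of Tenreiro (2023), this can be written
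$$M_n(h)=\frac R{nh}+\gamma(0)-T_n\gamma(h),\qquad T_ng(h)=\int_{\mathbb R}W_n(v)g(hv)\,dv,\tag{5}$$
where $W_n=2K-(1-n^{-1})K*K$ and $*$ is convolution on $\mathbb R$. We also put $W=2K-K*K$.

For the Gaussian kernel, (4) and (5) hold up to remainders caused by the truncation at $\pm\pi$. These remainders and their first three derivatives are $O(e^{-1/h^2})$, uniformly when $\sum p_k$ is bounded.

If $g$ is even and periodic, with absolutely convergent Fourier series, then
$$T_ng(0)-T_ng(h)=\frac1\pi\sum_{k\ge1}\hat g(k)w_n(kh),\qquad w_n=(1-\kappa)^2+\frac{1-\kappa^2}n\ge0.\tag{6}$$

By (2), $D^iA$ for $i\le2$ and $D^iB$ for $i\le3$ are bounded and continuous on $]0,1]$. Hence $\nu(h):=-h^2V'(h)=R+hDB(h)$ is bounded away from zero on some interval $]0,h_0]$, and $D\nu=O(h)$. On that interval
$$M_n'(h)=\frac{\nu(h)}{h^2}\Big\{\tau(h)-\frac1n\Big\},\qquad\tau=\frac{h\,DA}\nu,\qquad\tau'=\frac{DA+D^2A}\nu-\frac{DA\,D\nu}{\nu^2}.\tag{7}$$

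Finally, $M_n$ is continuous and tends to infinity at zero. By the results quoted in Section 1, $\mathcal H_n(f)$ is therefore nonempty and compact for large $n$, and $\max\mathcal H_n(f)\to0$, for every $f\in\mathcal F_0$.

## 3. The set of exact optimal bandwidths

Our first result shows that, below two derivatives, the optimal bandwidths can be prescribed freely over a range of polynomial width.

**Theorem 1.** *Let $K$ be a beta kernel, $0<s<2$ and $L_n\to\infty$. For each $n$ in an infinite set $\mathcal N$ of sample sizes, let $S_n$ be a nonempty compact subset of*
$$\big[\,L_n\,n^{-1/(2s+1)},\ n^{-1/5}/L_n\,\big].$$
*Then there is a positive continuous density $f\in\mathcal F_s$ such that $\mathcal H_n(f)=S_n$ for infinitely many $n\in\mathcal N$.*

The starting point is suggested by the sinc kernel: a long stretch of spectrum at a suitable height of order $1/n$ nearly cancels the term $R/(nh)$. We make the cancellation exact by inverting $T_n$, in such a way that the corrections for different sample sizes do not interfere. Superposing widely separated scales is a familiar device in counterexamples for density estimation (see Devroye, 1983).

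For the Gaussian kernel $M_n$ is real analytic, so $\mathcal H_n$ is finite for large $n$ and Theorem 1 cannot hold. Two optimal bandwidths can nevertheless be just as far apart.

**Theorem 2.** *Let $K$ be the Gaussian kernel, $0<s<2$ and $L_n\to\infty$. There is a positive continuous density $f\in\mathcal F_s$ such that, for infinitely many $n$,*
$$\min\mathcal H_n(f)<L_n\,n^{-1/(2s+1)}\quad\text{and}\quad\max\mathcal H_n(f)>n^{-1/5}/L_n .$$

The next result shows that the conditions $s<2$ and $L_n\to\infty$ are needed. Part (a) and the first limit in part (b) follow from standard arguments.

**Theorem 3.** *Let $K$ be a beta kernel or the Gaussian kernel.*

*(a) If $f\in\mathcal F_2$, then $\mathcal H_n(f)$ is a single point for all large $n$.*

*(b) If $f\in\mathcal F_s\setminus\mathcal F_2$ with $0<s<2$, then*
$$n^{1/(2s+1)}\min\mathcal H_n(f)\to\infty\quad\text{and}\quad n^{1/5}\max\mathcal H_n(f)\to0.$$

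Theorems 1 and 3 together give the following characterisation.

**Corollary.** *Let $K$ be a beta kernel and $0<s<2$. Let $S_1,S_2,\dots$ be compact subsets of $]0,+\infty[$, each with at least two points. There is $f\in\mathcal F_s$ with $\mathcal H_n(f)=S_n$ for infinitely many $n$ if and only if, along some subsequence,*
$$n^{1/(2s+1)}\min S_n\to\infty\quad\text{and}\quad n^{1/5}\max S_n\to0 .$$

## 4. Sample sizes with more than one optimal bandwidth

The previous examples use sparse sequences of sample sizes. Some restriction of this kind is unavoidable in Theorem 1, because $\max\mathcal H_{n+1}\le\min\mathcal H_n$ for large $n$ (see the proof of Theorem 5). One might therefore expect uniqueness for most $n$. For the parabolic kernel this is false.

**Theorem 4.** *Let $K$ be the parabolic kernel. There are a positive continuous density $f$ and an integer $n_0$ such that $\mathcal H_n(f)$ has at least two points for every $n\ge n_0$.*

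Such an example needs both the corners of the parabolic kernel and a very rough density.

**Theorem 5.** *(a) If $K$ is the Gaussian kernel or a beta kernel with $q\ge2$, then for every $f\in\mathcal F_0$*
$$\sum_{n:\ \#\mathcal H_n(f)\ge2}\frac1n<\infty .$$
*In particular, the optimal bandwidth is unique for a set of sample sizes of natural density one.*

*(b) If $K$ is the parabolic kernel and $f\in\mathcal F_s$ for some $s>0$, then $\mathcal H_n(f)$ is a single point for infinitely many $n$.*

## 5. Conclusions

For the beta and Gaussian kernels, two square integrable derivatives are the sharp Sobolev condition for eventual uniqueness of the exact optimal bandwidth. Under any weaker Sobolev condition, bandwidths of different polynomial orders can be optimal for the same density and sample size. The equivalence between exact and asymptotic optimal bandwidths in Tenreiro (2023) therefore has no analogue valid on all of $\mathcal F_s$ when $s<2$: for some densities no sequence, deterministic or data-driven, is equivalent to every choice of minimiser. Our examples have structure at infinitely many scales, and we do not claim that they are typical of applications.

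## 6. Proofs

We construct spectra first and densities afterwards. A sequence $(p_k)$ is *admissible* if $p_k\ge0$ and $\sum p_k\log^2(k+1)\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant fixed by the next lemma.

**Lemma 1.** *(a) If $\varepsilon_0$ is small enough, every admissible sequence is the spectrum of a positive continuous density.*

*(b) Given $\varepsilon,h_0>0$, there is $n_0$ such that $\inf_{h\ge h_0}M_n(h)>\min_{h>0}M_n(h)$ for all $n\ge n_0$ and all admissible spectra with $p_1\ge\varepsilon$.*

**Proof:** (a) This is the classical argument for random Fourier series. By Salem and Zygmund (1954), for any real $c_1,\dots,c_N$ there are signs such that
$$\sup_\theta\Big|\sum_{k\le N}\pm c_k\cos k\theta\Big|\lesssim\Big\{\log(N+1)\sum_{k\le N} c_k^2\Big\}^{1/2}$$
(see also Kahane, 1985, Chapter 6). Apply this with $c_k=\sqrt{p_k}$ to each block $2^m\le\log_2(k+1)<2^{m+1}$, $m\ge0$. If $P_m$ is the sum of the $p_k$ in block $m$, the uniform norms add up to at most a constant times
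$$\sum_m(2^mP_m)^{1/2}\lesssim\Big(\sum_m4^mP_m\Big)^{1/2}\lesssim\sqrt{\varepsilon_0}.$$
So $f(\theta)=(2\pi)^{-1}+\pi^{-1}\sum\pm\sqrt{p_k}\cos k\theta$, summed by blocks, is continuous and positive.

(b) The function $\alpha_1$ is continuous, is less than one, and tends to zero at infinity. By (3), $M_n$ is bounded below on $[h_0,+\infty[$ by a positive constant depending only on $\varepsilon,h_0,K$. On the other hand, uniformly over admissible spectra,
$$M_n(n^{-1/2})\lesssim n^{-1/2}+\sum p_k\min(1,k^4/n^2)\lesssim\log^{-2}n.\qquad\blacksquare$$

**Lemma 2.** *Let $\mathcal N$ be a set of sample sizes. Let $t\mapsto(p_k(t))$ be a continuous map from $[-1,1]^{\mathcal N}$, with the product topology, into the admissible sequences, with the $\ell^1$ norm. Suppose that for each $n\in\mathcal N$ there is $x_n\in\,]0,1[$ such that, for all $t$:*

- *$\inf_{h\ge1}M_n>\min M_n$ and $x_n\notin\mathcal H_n$;*
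- *$\mathcal H_n$ lies to the right of $x_n$ if $t_n=1$, and to its left if $t_n=-1$.*

*Then there is $t$ for which every $\mathcal H_n$, $n\in\mathcal N$, has points on both sides of $x_n$.*

**Proof:** By (3), $F_n(t)=\inf_{h\le x_n}M_n-\inf_{h\ge x_n}M_n$ is continuous. It is nonnegative when $t_n=1$ and nonpositive when $t_n=-1$. The Poincaré–Miranda theorem (Miranda, 1940) states that $m$ continuous functions on $[-1,1]^m$ with these signs on the corresponding faces have a common zero. Fixing the other coordinates, we see that the closed sets $\{F_n=0\}$ have the finite intersection property. By compactness they have a common point. At that point both infima equal $\min M_n$ and are attained, but not at $x_n$. ∎

We fix an even probability density $\phi$ supported in $[-1,1]$, of class $C^4$ on $\mathbb R$ and $C^\infty$ on $[0,+\infty[$, with
$$\phi(0)>0,\qquad\hat\phi(t)\asymp(1+|t|)^{-6}.$$
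One can take a multiple of $(3+3|u|+u^2)e^{-|u|}(\beta*\beta)(u)$, where $\beta$ is a smooth even density supported in $[-1/2,1/2]$. Its transform is a multiple of the convolution of $(1+t^2)^{-3}$ with the nonnegative Schwartz function $\hat\beta^2$.

**Lemma 3.** *Let $K$ be a beta kernel.*

*(a) We have $K(0)\le W_n(0)\le2K(0)$ and $W_n(0)-W_n(u)\ge K(0)\min(1,u^2)$.*

*(b) On $[0,1]$, $W_n$ is a polynomial of degree at most $4q+1$, with coefficients bounded in $n$. Moreover, there are a positive random variable $Y$ and numbers $\beta_n\in[0,1/2]$ such that, for $\operatorname{Re}z\ge0$,*
$$-\int_0^\infty W_n'(v)v^zdv=2K(0)\,(1-\beta_n\mathrm EY^z)\prod_{j=1}^q\Big(1+\frac z{2j}\Big)^{-1}.\tag{8}$$

**Proof:** (a) The first claim follows from $(K*K)(0)=R\le K(0)$. Next, $K(u)=\Lambda(u^2)$ with $\Lambda$ convex on $[0,+\infty[$, so
$$K(v)-\tfrac12\{K(v+u)+K(v-u)\}\le\Lambda(v^2)-\Lambda(v^2+u^2)\le K(0)-K(u).$$
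Integration against $K(v)$ gives $R-(K*K)(u)\le K(0)-K(u)$. Hence
$$W_n(0)-W_n(u)\ge K(0)-K(u)\ge K(0)\min(1,u^2).$$

(b) For $0\le u\le2$,
$$(K*K)(u)=c_q^2\Big(\int_{-1}^1-\int_{-1}^{u-1}\Big)(1-v^2)^q\{1-(u-v)^2\}^q\,dv .$$
The first integral is an even polynomial of degree at most $2q$. With $v=-1+ux$, the second becomes
$$(-1)^qu^{2q+1}\int_0^1\{x(1-x)(2-ux)(2+u(1-x))\}^qdx ,$$
and the substitution $x\mapsto1-x$ shows that this last integral is even in $u$. Thus $K*K$ involves only the $2q+2$ exponents $0,2,\dots,2q$ and $2q+1,2q+3,\dots,4q+1$. It vanishes to order $2q+1$ at $u=2$.

Suppose that $P(u)=\sum_{j\in J}c_ju^j$, with $0\in J$, vanishes to order $\#J-1$ at $r>0$. Then
$$r^{-z}\int_0^rP(u)u^{z-1}du=\sum_{j\in J}\frac{c_jr^j}{z+j}$$
is $O(z^{-\#J})$ as $z\to+\infty$. It is therefore a constant divided by $\prod_{j\in J}(z+j)$. Integrating by parts, and letting $z\to0$ to find the constant, we get
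$$-\int_0^rP'(u)u^zdu=P(0)\,r^z\prod_{j\in J\setminus\{0\}}(1+z/j)^{-1}.$$
Apply this to $K$ with $r=1$ and to $K*K$ with $r=2$. We obtain (8) with $\beta_n=(1-n^{-1})R/\{2K(0)\}$ and $Y=2\prod_{j=q}^{2q}U_j^{1/(2j+1)}$, where the $U_j$ are independent and uniform on $]0,1[$. ∎

**Lemma 4.** *Let $K$ be a beta kernel, $n\ge1$ and $0<a<b$. Let $\psi$ be smooth with compact support in $]0,+\infty[$, and put $\|\psi\|=\sum_{i=0}^{q+7}\int|D^i\psi|\,dh/h$. There is an even smooth function $g$, supported in $\{a/2\le|u|\le4b\}$, such that:*

*(i) $hT_ng(h)=\psi(h)$ for $a\le h\le b$;*

*(ii) $T_mg(h)=0$ for every $m$, whenever $0\le h\le a/4$ or $h\ge4b$;*

*(iii) $\int|g|\lesssim\|\psi\|$ and $|\hat g(t)|\lesssim\|\psi\|\,\hat\phi(at)$, with constants independent of $n,a,b,\psi$.*

**Proof:** The operator $UG(u)=\mathrm EG(uY)$ is a contraction of $L^1(du/u)$ on $]0,+\infty[$ and commutes with $D$. So the function
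$$G=\frac1{4K(0)}\sum_{r\ge0}\beta_n^rU^r\Big[D\prod_{j=1}^q\Big(1+\frac D{2j}\Big)\psi\Big]$$
is smooth and satisfies
$$\int|D^iG|\,\frac{du}u\lesssim\|\psi\|\qquad(0\le i\le6).\tag{9}$$

Put $F(h)=2\int_0^\infty W_n(u/h)G(u)\,du/u$, and consider the Mellin transform $G\mapsto\int G(u)u^{-z}du/u$ for imaginary $z$. It turns $D$ into multiplication by $z$, and $U$ into multiplication by $\mathrm EY^z$. The transform of $DF$ is twice the product of (8) and the transform of $G$, which is the transform of $D\psi$. Hence $DF=D\psi$. Both $F$ and $\psi$ tend to zero at zero, so $F=\psi$.

We now localise $G$ in three steps.

1. Let $G_1=\zeta G$, where $\zeta$ is smooth, equals one on $[a,2b]$, is supported in $[a/2,4b]$, and has each $D^i\zeta$ bounded independently of $a,b$.
2. Choose $G_2$ supported in $]a/2,a[$ so that $\int_0^au^j(G-G_1-G_2)\,du/u=0$ for $0\le j\le4q+1$.
3. Choose $G_3$ supported in $]2b,4b[$ so that $G_*=G_1+G_2+G_3$ satisfies $\int_0^\infty u^jG_*\,du/u=0$ for the same $j$.

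For the last two steps, use dilates by $a$ and by $4b$ of a fixed family of smooth functions supported in $]1/2,1[$ and dual to the monomials $u^j$ with respect to $du/u$. The coefficients are $O(\|\psi\|)$, so $G_*$ also satisfies (9).

Set $g(u)=G_*(|u|)/|u|$. Then $hT_mg(h)=2\int_0^\infty W_m(u/h)G_*(u)\,du/u$.

If $a\le h\le b$, the function $W_n(u/h)$ is a polynomial of degree at most $4q+1$ for $0\le u\le a$, and it vanishes for $u\ge2b$. Since $G_*=G$ on $[a,2b]$, step 2 gives (i).

Statement (ii) follows from the supports when $h\le a/4$, and from step 3 when $h\ge4b$. Finally, (9) gives $\int|g|\lesssim\|\psi\|$ and $\int|g^{(6)}|\lesssim a^{-6}\|\psi\|$, which imply (iii). ∎

Below, functions supported in $]-\pi,\pi[$ are extended periodically when they are used as parts of $\gamma$.

**Proof of Theorem 1:** We choose $n_1<n_2<\cdots$ in $\mathcal N$ and put
$$\ell_j=L_{n_j}^{1/2},\qquad a_j=\ell_jn_j^{-1/(2s+1)},\qquad b_j=n_j^{-1/5},\qquad\rho_j=\frac R{n_jW_{n_j}(0)}\asymp\frac1{n_j}.$$
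Let $\delta>0$ be a small constant. We take $n_1$ large and require
$$4b_1<1,\qquad n_{j+1}\ge n_j^4,\qquad4b_{j+1}<a_j,\qquad\ell_j\ge2^jC_j/\delta .$$
Here $C_j\ge1$, specified below, depends only on $K$ and $n_1,\dots,n_{j-1}$, so the choice can be made recursively. Note that $S_{n_j}\subset[\ell_ja_j,b_j/\ell_j]$. Implied constants in this proof do not depend on $j$ or $\delta$.

Let $\varepsilon=\varepsilon_0/2$ and
$$\sigma_0(u)=\frac\varepsilon\pi\cos u,\qquad\sigma_j(u)=\frac{\rho_j}{a_j}\phi\Big(\frac u{a_j}\Big)\quad(j\ge1).$$
For $j\ge1$ we have $\hat\sigma_j(k)=\rho_j\hat\phi(a_jk)>0$, and
$$\sum_{j\ge1}\sum_{k\ge1}k^{2s}\hat\sigma_j(k)\lesssim\sum_{j\ge1}\rho_ja_j^{-1-2s}\lesssim\sum_{j\ge1}\ell_j^{-1-2s}\le\delta.\tag{10}$$

*Approximate cancellation.* Fix $j$ and omit it from $n_j,a_j,b_j,\ell_j,\rho_j$. Let $\sigma=\sum_{0\le i<j}\sigma_i$, and define on $]0,1]$
$$e_1(h)=R-nhT_n\sigma_j(h),\quad e_2(h)=nh\{T_n\sigma(0)-T_n\sigma(h)\},\quad e_3(h)=nh\sum_{i>j}T_n\sigma_i(h).$$
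Put $e=e_1+e_2-e_3$. In the derivative bounds below, $0\le r\le q+7$.

By the choice of $\rho$,
$$e_1(h)=n\rho\int\{W_n(0)-W_n(av/h)\}\phi(v)\,dv .$$
Lemma 3(a) gives $e_1\gtrsim\min\{1,(a/h)^2\}$. For $h\ge a$, $e_1$ is a polynomial in $a/h$ with bounded coefficients and no constant term, so $|D^re_1|\lesssim a/h$.

Keeping only the term $k=1$ in (6) gives $e_2\gtrsim nh^5=(h/b)^5$. The function $\sigma$ is even, of class $C^4$, and smooth on $[0,2]$. It therefore has the form $\sigma(0)+cu^2+\tilde\sigma(u)$, with $D^r\tilde\sigma=O(u^4)$ on $[0,2]$. Here $c$ and the constants depend on $n_1,\dots,n_{j-1}$ but not on $n$. Since $\int v^2W_n=2n^{-1}\int v^2K$, we can choose $C_j$ so that
$$|D^re_2(h)|\le C_j(h^3+nh^5)\le2C_jh/b\qquad(h\le b).$$

Finally, $e_3(h)=n\sum_{i>j}\rho_i\int W_n(a_iv/h)\phi(v)\,dv$. Thus $|e_3|\lesssim n^{-3}$ everywhere, and $|D^re_3|\lesssim n^{-3}$ for $h\ge a$.

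As $a\ge1/n$ and $n_1$ is large, these estimates give
$$e\ge e_1+\tfrac12e_2-e_3\gtrsim\min\{1,(a/h)^2\}+(h/b)^5\quad\text{on }]0,1],\tag{11}$$
$$|D^re|\lesssim C_j(a/h+h/b)\quad\text{on }[a,b].\tag{12}$$

*Exact correction.* Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[\ell a,b/\ell]$, supported in $[\ell a/2,2b/\ell]$, and with $|D^r\chi|\lesssim1$. Take a smooth $z\ge0$ whose zero set is $S_n$; such a function exists for every closed set. Put $\psi_j=\chi(e-\eta z)$. By (12), if $\eta=\eta_j>0$ is small enough,
$$\|\psi_j\|\lesssim C_j/\ell\le2^{-j}\delta .$$
Moreover, $e-\psi_j=(1-\chi)e+\eta\chi z$ is nonnegative and vanishes exactly on $S_n$.

Let $g_j$ be $1/n_j$ times the function given by Lemma 4 for $n_j,a_j,b_j,\psi_j$. For small $\delta$, part (iii) gives $|\hat g_j(k)|\le\hat\sigma_j(k)/2$. By (10), the sequence
$$p_k=\varepsilon I(k=1)+\sum_{j\ge1}\{\hat\sigma_j(k)+\hat g_j(k)\}$$
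is admissible and is the spectrum of a positive continuous $f\in\mathcal F_s$. The corresponding $\gamma$ differs from $\sum_{i\ge0}\sigma_i+\sum_{i\ge1}g_i$ by a constant. By (5), there are constants $m_j$ such that, for $n=n_j$ and $h\le1$,
$$nh\{M_n(h)-m_j\}=e(h)-nh\sum_{i\ge1}T_ng_i(h).\tag{13}$$

*The minimisers.* On $[a,b]$, the terms with $i\ne j$ vanish by Lemma 4(ii). So (13) equals $e-\psi_j$ there.

Now let $h\in\,]0,1]\setminus[a,b]$. Since $T_ng_i(0)=0$ and $|\hat g_i|\le\hat\sigma_i/2$, formula (6) gives
$$e_2(h)-nh\sum_{i<j}T_ng_i(h)\ge e_2(h)/2 .$$
By Lemma 4(iii), $nh\sum_{i\ge j}|T_ng_i(h)|\lesssim\delta$. The last expression in (11) is at least one for these $h$, so (13) is positive if $\delta$ is small.

Lemma 1(b) excludes $h\ge1$ for large $j$. Hence $\mathcal H_{n_j}(f)=S_{n_j}$ for all large $j$. ∎

**Proof of Theorem 2:** We may replace $L_n$ by $\min(L_n,\log n)$. For a rapidly increasing sequence $(n_j)$, put
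$$a_j=L_{n_j}n_j^{-1/(2s+1)}<b_j=n_j^{-1/5}/L_{n_j},\qquad k_j=\big\lceil L_{n_j}^{-1/2}n_j^{1/(2s+1)}\big\rceil .$$
For $t_j\in[-1,1]$, let
$$p_1=\varepsilon_0/2,\qquad p_{k_j}=(1-t_j)\frac{\pi Rk_j}{\kappa(1)n_j},$$
and let all other $p_k$ be zero. We have $k_j^{2s}p_{k_j}\lesssim L_{n_j}^{-s-1/2}$. So, if $(n_j)$ grows fast enough, these spectra are admissible, depend continuously on $t$, and define densities in $\mathcal F_s$. We can also ensure that $\sum_{i>j}p_{k_i}\le n_j^{-2}$ for all $t$.

For $n=n_j$ and $h\le1$, formulas (5) and (6) give, with a constant $m_j(t)$,
$$nh\{M_n(h)-m_j(t)\}=R-(1-t_j)\frac R{\kappa(1)}k_jh\,\hat W_n(k_jh)+nhE(h)+O(1/n).\tag{14}$$
Here $E(h)$ is $\pi^{-1}\sum_{k<k_j}p_kw_n(kh)$ plus the truncation remainder. On a fixed interval $]0,h_0]$ the term $k=1$ dominates that remainder. Thus
$$0\le E(h)\le C_j(h^4+h^2/n)$$
there, with $C_j$ depending only on $n_1,\dots,n_{j-1}$. We can therefore arrange that $nhE(h)\to0$ uniformly for $h\le2b_j$, as $j\to\infty$. The second term on the right of (14) tends to zero uniformly for $h\ge a_j$, because $k_ja_j\to\infty$. By Lemma 1(b), $\mathcal H_n\subset\,]0,h_0[$ for large $j$.

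For large $j$, the right side of (14) lies within $R/4$ of $R$ on $[a_j,2b_j]$. Hence $M_n(2h)<M_n(h)$ for $h\in[a_j,b_j]$, and this interval contains no minimiser.

If $t_j=1$, the same argument excludes all of $]0,b_j]$. If $t_j=-1$, then (14) is positive on $[a_j,h_0]$, and it is negative at $h=1/k_j$ since $\hat W_n(1)\ge\kappa(1)$. All minimisers then lie below $a_j$.

Lemma 2, applied to the large $j$ with $x_{n_j}=a_j$, gives minimisers below $a_j$ and above $b_j$. ∎

**Proof of Theorem 3:** (a) For $i=1,2$, the function $D^i\{(1-\kappa)^2\}$ is $O(t^4)$ on $]0,+\infty[$. It is equivalent to $4^ict^4$ at zero, for some $c>0$. Dominated convergence gives $D^iA(h)\sim4^ic'h^4$ with $c'>0$. By (7), $\tau'>0$ near zero, so $\tau(h)=1/n$ has at most one solution there.

(b) By (2) and dominated convergence, $A(h)=o(h^{2s})$. Hence $\min M_n=o(n^{-2s/(2s+1)})$. Since $M_n(h)\gtrsim1/(nh)$ for small $h$, the first limit follows.

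For the second limit we compare an optimal bandwidth with a random multiple of itself. Let $Z_\alpha$ have the gamma distribution with shape $\alpha\in[1,3/2]$ and scale one. Put $G_\alpha(t)=\mathrm E\hat W(tZ_\alpha)$ for $t\ge0$. Then
$$G_1(t)=\int\frac{W(u)}{1+t^2u^2}du\ge\int\frac{K(u)}{1+t^2u^2}du>0,$$
because a convolution of symmetric unimodal functions is largest at zero.

The function $G_\alpha(t)$ is continuous on $[1,3/2]\times[0,1]$. For $t\ge1$ we have
$$\Gamma(\alpha)t^\alpha G_\alpha(t)=\int_0^\infty\hat W(v)v^{\alpha-1}e^{-v/t}dv .$$
As $\hat W(v)=O(v^{-2})$, this integral is continuous in $(\alpha,1/t)\in[1,3/2]\times[0,1]$. It is positive when $\alpha=1$, its value at $1/t=0$ being $\pi W(0)$. By compactness we can fix $\alpha>1$ such that $G=G_\alpha$ satisfies $G(t)\gtrsim(1+t)^{-2}$.

Fix a small $\eta>0$. For $t\le\eta^{-1/2}$ we have
$$1-\hat W(t)=\{1-\kappa(t)\}^2\asymp\min(1,t^4),\qquad1-G(\eta t)\lesssim\eta^4t^4\le\eta^2\min(1,t^4).$$
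For $t>\eta^{-1/2}$ we have $G(\eta t)\gtrsim\eta^{-1}t^{-2}$ and $\hat W(t)\lesssim t^{-2}$. Thus $G(\eta t)-\hat W(t)$ is nonnegative for all $t$, and is $\gtrsim t^4$ for $t\le1$.

Let $\tilde A(h)=\pi^{-1}\sum p_k\{1-\hat W(kh)\}$. For all $h>0$,
$$M_n(h)\le\tilde A(h)+O\{(nh)^{-1}+h^5\}.$$
This follows from (4) if $h\le1$, and from the uniform boundedness of $M_n$ if $h\ge1$. Also $M_n(h)\ge\tilde A(h)-O(h^5)$ for $h\le1$.

If $h\in\mathcal H_n$, then $M_n(h)\le\mathrm EM_n(\eta hZ_\alpha)$. Since $\mathrm EZ_\alpha^{-1}<\infty$, we obtain, for large $n$,
$$h^4\sum_{k\le1/h}k^4p_k\lesssim\tilde A(h)-\mathrm E\tilde A(\eta hZ_\alpha)\lesssim(nh)^{-1}+h^5 .$$
The sum tends to infinity as $h\to0$, because $f\notin\mathcal F_2$. Therefore $nh^5\to0$. ∎

**Proof of Theorem 4:** We build $\gamma$, up to a constant, from three parts. The first gives well separated optimal bandwidths. The second makes $M_n''$ negative at a point very close to each of them. The third moves the minimisers across these points, so that Lemma 2 applies. The parameters $\varepsilon,i_0,h_0,n_0$ are chosen in this order.

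For the parabolic kernel and continuous even $g$,
$$T_ng(h)=\frac3{h^3}\int_0^h(h^2-u^2)g(u)\,du-\frac{2(1-n^{-1})}h\int_0^{2h}(K*K)(u/h)g(u)\,du .$$
On $[0,2]$ we have $(K*K)(u)=\frac35-\frac34u^2+\frac38u^3-\frac3{160}u^5$, which has a triple zero at $2$. Differentiation shows that $T_ng$ is of class $C^2$ for $h>0$ and that, uniformly in $n$,
$$|h(T_ng)'(h)|+|h^2(T_ng)''(h)-6g(h)|\lesssim\frac1h\int_0^{2h}|g| .\tag{15}$$

*First part.* Let $\omega(x)=\log^{-4}(e/x)$ for $0<x\le1$, and
$$\gamma_0(u)=\varepsilon\int_0^1\phi(u/x)\,\omega(x)\frac{dx}x .$$
For $k\ge1$,
$$\hat\gamma_0(k)=\varepsilon\int_0^1\hat\phi(xk)\omega(x)\,dx\gtrsim\varepsilon k^{-1}\omega(1/k)\gtrsim\varepsilon k^{-2}.$$
Since $\sum_k\hat\phi(xk)\log^2(k+1)\lesssim x^{-1}\log^2(e/x)$, we can fix $\varepsilon$ so that $\sum\hat\gamma_0(k)\log^2(k+1)\le\varepsilon_0/4$.

Let $M_n^0$, $A$ and $\tau$ refer to the spectrum $(\hat\gamma_0(k))$. For $i=1,2$,
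$$D^iA(h)=-\varepsilon\int W(v)\int_0^1D^i\phi(y)\,\omega(h|v|/y)\,I(h|v|<y)\frac{dy}y\,dv .$$
The ratio $\omega(hr)/\omega(h)$ tends to one as $h\to0$, and it is at most $(1+|\log r|)^4$ when $hr\le1$. Also $D^i\phi(y)/y$ is bounded, and its integral over $[0,1]$ is $-\phi(0)$ for $i=1$ and zero for $i=2$. Dominated convergence gives $DA\sim\varepsilon\phi(0)\omega$ and $D^2A=o(\omega)$.

By (7), $\tau\asymp h\omega$ and $\tau'\asymp\omega$ on some $]0,h_0]$. In particular $h\lesssim\tau'(h)\lesssim1$. For large $n$, the equation $\tau=1/n$ has a unique root $h_n$ in this interval, and
$$h_n\asymp n^{-1}\log^4n,\qquad h_n-h_{n+1}\gtrsim n^{-2}.$$
On $]0,h_0]$ the derivative $(M_n^0)'(h)$ has the sign of $h-h_n$, and
$$|h-h_n|\lesssim|(M_n^0)'(h)|\lesssim h^{-2}|h-h_n| .\tag{16}$$

*Second part.* Let $\delta_i=2^{-13i}$. Define an even, periodic, nonnegative function by
$$\gamma_1(u)=\sum_{i\ge i_0}i^{-9/2}\sum_{m=1}^{2^i-1}\phi\Big(\frac{u-2\pi m2^{-i}}{\delta_i}\Big),\qquad0\le u\le2\pi .$$
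It is continuous, and
$$\hat\gamma_1(k)=\sum_{i\ge i_0}i^{-9/2}\delta_i\hat\phi(\delta_ik)\{2^iI(2^i\text{ divides }k)-1\}.$$
For the negative terms we have
$$i^{-9/2}\delta_i\hat\phi(\delta_ik)\lesssim i^{-1/2}\int_{\delta_i/2}^{\delta_i}\hat\phi(xk)\omega(x)\,dx ,$$
and the intervals of integration are disjoint. The positive terms, multiplied by $\log^2(k+1)$ and summed over $k$, contribute $O(\sum_{i\ge i_0}i^{-5/2})$. Fix $i_0$ so large that this contribution is at most $\varepsilon_0/4$ and $\hat\gamma_1(k)\ge-\hat\gamma_0(k)/4$.

Level $i$ meets $[0,2h]$ only if $2^{-i}\lesssim h$. It then has $O(2^ih)$ bumps there, each of mass at most $\delta_i$. Hence
$$\int_0^{2h}\gamma_1\lesssim h^{13}.\tag{17}$$

For large $n$, let $x_n$ be a point of $2\pi2^{-i}\mathbb Z$ nearest to $h_n$, where $i=\lceil11\log_2n\rceil$. It is the centre of a bump at every level from $i$ on. Thus
$$|x_n-h_n|\le\pi n^{-11},\qquad\gamma_1(x_n)\gtrsim\log^{-7/2}n .\tag{18}$$

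*Third part.* Let $\Omega$ be smooth and supported in $[-1,1]$, with $\Omega(x)=x$ for $|x|\le1/2$. For $m\ge n_0$ put
$$G_m(h)=m^{-11}\Omega\big(m^3(h-h_m)\big),\qquad g_m(u)=\tfrac13\big[(D+1)(D+3)G_m\big](|u|).$$
For large $n_0$, the supports of the $G_m$ are disjoint, and that of $G_m$ lies in $[1/m,h_0]$. Moreover
$$|G_m'|\lesssim m^{-8},\qquad|g_m|\lesssim m^{-5},\qquad\int|G_m|\lesssim m^{-14},\qquad\int|g_m''|\lesssim m^{-2}.$$

For $t_m\in[-1,1]$, let $G=\sum t_mG_m$ and $g=\sum t_mg_m$. With constants independent of $t$ and $n_0$,
$$|G'(h)|\lesssim h^8,\qquad|g(h)|\lesssim h^5,\qquad\int_0^{2h}|G|\lesssim h^{13}.\tag{19}$$
Also $\sum_m|\hat g_m(k)|\lesssim n_0^{-1}k^{-2}$, so this sum is at most $\hat\gamma_0(k)/4$ for large $n_0$. The spectra
$$p_k(t)=\hat\gamma_0(k)+\hat\gamma_1(k)+\hat g(k)\ \ge\ \hat\gamma_0(k)/2$$
are therefore admissible and continuous in $t$ for the $\ell^1$ norm. For $h\le1$, their MISE is $M_n^0-T_n\gamma_1-T_ng$ up to a constant.

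Two integrations by parts give
$$T_ng(h)=2G(h)-\frac{1-n^{-1}}h\int_0^{2h}G(u)\mu(u/h)\,du,\qquad\mu(y)=\tfrac3{16}y^3(4-y^2).$$
As $\mu(2)=0$, the last term has derivative $O(h^{-2}\int_0^{2h}|G|)$. From (15), (17) and (19) we obtain, uniformly in $n$ and $t$,
$$M_n'(h)=(M_n^0)'(h)-2G'(h)+O(h^{11}).\tag{20}$$

*The conditions of Lemma 2.* By Lemma 1(b), for $n\ge n_0$ we have $\inf_{h\ge h_0}M_n>\min M_n$. So every $h\in\mathcal H_n$ is a stationary point in $]0,h_0[$, and (16), (19) and (20) give $|h-h_n|\lesssim h^8$. If $h_0$ is small this implies $h\le2h_n$, and then $|h-h_n|\lesssim h_n^8$. For large $n_0$ it follows that
$$\mathcal H_n\subset J_n:=[h_n-n^{-3}/2,\ h_n+n^{-3}/2].$$

On $J_n$, (20) reads
$$M_n'=(M_n^0)'-2t_nn^{-8}+O(n^{-9}).$$
By (16) and (18), $(M_n^0)'=O(n^{-9})$ between $h_n$ and $x_n$. If $t_n=1$, then $M_n'<0$ on the part of $J_n$ where $h\le x_n$. If $t_n=-1$, then $M_n'>0$ on the part where $h\ge x_n$. In both cases $\mathcal H_n$ lies on the required side of $x_n$.

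Finally, differentiating (7) gives
$$x_n^2(M_n^0)''(x_n)=O\{\omega(x_n)+|x_n-h_n|/x_n\}=O(\log^{-4}n).$$
By (15) and (17)–(19),
$$x_n^2M_n''(x_n)=-6\gamma_1(x_n)+O(\log^{-4}n)<0$$
for all $t$ and all $n\ge n_0$, if $n_0$ is large. Hence $x_n\notin\mathcal H_n$. Lemma 2 and Lemma 1(a) complete the proof. ∎

**Proof of Theorem 5:** The first step is a one-dimensional quantitative form of Sard's argument (compare Yomdin, 1983).

Put $c=6$ for the parabolic kernel and $c=0$ otherwise. On $]0,h_0]$ we have $D^2A=-c\gamma+Q$, where $Q$ and $DQ$ are bounded. For $c=0$ this follows from (2) and (4). For the parabolic kernel, use also the identity $(D+1)(D+3)\kappa(t)=3\cos t$.

Let $\operatorname{osc}$ denote oscillation. By (7), for $0<u<v\le h_0$,
$$\operatorname*{osc}_{[u,v]}\tau'\lesssim\min\{1,\log(v/u)\}+c\operatorname*{osc}_{[u,v]}\gamma\lesssim\frac{v-u}v+c\operatorname*{osc}_{[u,v]}\gamma .\tag{21}$$

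Let $n$ be large, $h\in\mathcal H_n$ and $h'\in\mathcal H_{n+1}$. Adding $M_n(h)\le M_n(h')$ and $M_{n+1}(h')\le M_{n+1}(h)$ gives $V(h)\le V(h')$. As $V$ is strictly decreasing on $]0,h_0]$, we get $h'\le h$. Thus $v_n=\max\mathcal H_n$ decreases to zero, and $\mathcal H_n\subset[v_{n+1},v_n]$.

Suppose that $\mathcal H_n$ has two points. Since $\tau=1/n$ at both, $\tau'$ has a zero in $[v_{n+1},v_n]$. Moreover $\tau(v_n)-\tau(v_{n+1})=1/\{n(n+1)\}$. Integrating $\tau'$ and using (21), we obtain
$$n^{-2}\lesssim\big(\sqrt{v_n}-\sqrt{v_{n+1}}\big)^2+c\,(v_n-v_{n+1})\operatorname*{osc}_{[v_{n+1},v_n]}\gamma .\tag{22}$$

(a) Here $c=0$, so $1/n\lesssim\sqrt{v_n}-\sqrt{v_{n+1}}$ for every such $n$. These differences have a finite sum.

(b) Suppose that $\mathcal H_n$ has at least two points for all large $n$. Let $P(\alpha)$ be the statement $\sum_{k>x}p_k=O(x^{-\alpha})$ as $x\to\infty$. It holds for some $\alpha\in\,]0,1[$, because $f\in\mathcal F_s$. We claim that
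$$P(\alpha)\ \Longrightarrow\ P\big(2\alpha/(1-\alpha)\big)\qquad(0<\alpha<1).\tag{23}$$

Under $P(\alpha)$,
$$|\gamma(u)-\gamma(v)|\lesssim\sum p_k\min(1,k|u-v|)\lesssim|u-v|^\alpha .$$
By (22), every large $n$ then satisfies
$$\sqrt{v_n}-\sqrt{v_{n+1}}\gtrsim1/n\qquad\text{or}\qquad v_n-v_{n+1}\gtrsim n^{-2/(1+\alpha)} .$$
The integers satisfying the first inequality have a convergent sum of reciprocals. So, for large $n$, at least half of the integers in $[n,2n]$ satisfy the second. Summing over them gives $v_n\gtrsim n^{-\beta}$, where $\beta=(1-\alpha)/(1+\alpha)$.

Let $r_n=\min M_n$, which tends to zero. We have
$$r_n-r_{n+1}\le M_n(v_{n+1})-M_{n+1}(v_{n+1})=\frac{V(v_{n+1})}{n(n+1)}\lesssim n^{\beta-2},$$
so $r_n\lesssim n^{\beta-1}$. On the other hand, (2) and (4) give
$$r_n\ge A(v_n)\gtrsim\sum_{k>1/v_n}p_k .$$
Since $1/v_n\lesssim n^\beta$, the statement $P((1-\beta)/\beta)$ holds. This is (23).

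Each application of (23) at least doubles $\alpha$, so finitely many applications give $P(3/4)$. One more gives $P(6)$, which implies $f\in\mathcal F_2$. This contradicts Theorem 3(a). ∎
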